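\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cW{{\mathcal W}}
\def\cZ{{\mathcal Z}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}

\title{Early Stopping as Wasserstein Regularization at All Times:\\ Sharp Bounds for Mean-Field Sigmoid Networks}
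\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Acciaio, Heiss, Pammer and Yan showed that mean-field training of a two-layer network, stopped at time $T$, minimizes the loss penalized by $\cW_2^2/(2T)$ up to an additive error of order $T+T^3$. For sigmoidal activations, under an explicit condition on the initial law, we improve this error to the optimal order $\min\{T^3,T^{-1}\}$. We also show that the stopped network is optimal up to a factor that does not depend on $T$. Convergence to a global minimizer is part of the conclusion. For $\tanh$, labels of size $Y$ and Gaussian hidden weights of variance $\tau^2\gtrsim\log Y$, the factor is at most $C\exp(C(\log Y/\tau)^2)$. A data set with two points attains this order for every $\tau\ge1$, so $\tau\asymp\log Y$ is the threshold for constant-factor regularization. With standard Gaussian initialization, the flow in this example converges to an interpolant at distance $\exp(\Theta(\log^2Y))$ from its starting point, although there is an interpolant at distance $O(Y)$.
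\end{abstract}

\section{Introduction}\label{sec:1}

A large neural network can fit its training data in many ways, and the optimization algorithm decides which fit is returned. In linear regression this choice is well understood. Gradient flow stopped at time $T$ behaves like ridge regression with penalty $1/T$, and its limit is the interpolant nearest to the initialization. It is natural to ask how much of this remains true when the features are learned.

For a two-layer network in the mean-field regime, training is a gradient flow $(\mu_t)_{t\ge0}$ of the loss $L$ in Wasserstein space. If $\mu$ is the initial law, the analogue of the ridge objective is
\begin{equation}\label{eq:Phi}
\Phi_T(\nu):=L(\nu)+\frac1{2T}\cW_2^2(\mu,\nu).
\end{equation}
Acciaio, Heiss, Pammer and Yan \cite[Theorem 4.16]{AHPY} proved that
\begin{equation}\label{eq:source}
\Phi_T(\mu_T)\le\inf\Phi_T+CT\big[1+m_2(\mu)+TL(\mu)\big]^2,
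\end{equation}
where $m_2$ is the second moment. They also asked whether the limit of training is a minimizer of least complexity. Assuming that the flow converges to a global minimizer, they showed that the limit is a minimizer nearest to $\mu$ in a loss-dependent pseudo-distance $d_G$ \cite[Theorem 4.8]{AHPY}.

These results do not yet determine the effect of training. The untrained law $\mu$ also satisfies a bound of the form \eqref{eq:source} (Remark~\ref{rem:untrained}), and all global minimizers are at the same $d_G$-distance from $\mu$ (Proposition~\ref{prop:dG}). In this paper we study the ratio
\[
\kappa:=\sup_{T>0}\frac{\Phi_T(\mu_T)}{\inf\Phi_T}.
\]
A bound on $\kappa$ compares the whole training trajectory with the whole regularization path. It also shows that the limit is at most $\sqrt\kappa$ times farther from $\mu$, in $\cW_2$, than the nearest interpolant.

\paragraph{Our contributions.}
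\begin{itemize}
\item We bound $\kappa$, and prove exponential convergence to a global minimizer, under a condition that compares the tails of $\mu$ with those of the derivative of the activation (Theorem~\ref{thm:uniform}). The inputs only need to be distinct. For activations that saturate exactly, the result covers every initial law with full support and all labels, with a bound independent of the labels.
\item For smooth activations we obtain, under the same condition and a moment bound, the additive error $C\min\{T^3,T^{-1}\}$ in place of \eqref{eq:source}. Both exponents are optimal (Corollary~\ref{cor:additive}).
\item For $\tanh$ with Gaussian initialization of scale $\tau$ and labels of size $Y$, we prove $\kappa\le Ce^{C(\log Y/\tau)^2}$ when $\tau^2\ge C\log Y$. For a two-point data set we prove matching upper and lower bounds for every $\tau\ge1$ (Theorem~\ref{thm:tanh}).
\item The same example answers the question of \cite{AHPY} negatively when complexity is the $\cW_2$-distance from initialization or the second moment. From the standard Gaussian, the flow converges to a global minimizer that misses the least complexity by a factor superpolynomial in $Y$.
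\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:2} introduces the model. Section~\ref{sec:3} contains early-stopping estimates for general bounded activations. The main results are in Section~\ref{sec:4}, and the two-point example is analyzed in Section~\ref{sec:5}. Two short proofs are postponed to Appendix~\ref{apx}.

\subsection{Related Literature}

Ali, Kolter and Tibshirani \cite{AKT} compare gradient flow with ridge regression, at all times and up to a constant factor in risk, for least squares. Paik et al.\ \cite{Paik} give comparison inequalities for convex objectives. These arguments do not apply here, because $L$ is not geodesically convex. For small $T$, minimizing $\Phi_T$ is one step of the JKO scheme, whose deviation from the flow is studied by Halmos and Hanin \cite{HH}. Our exponent $3$ reflects the classical local error of the implicit Euler method.

Near the kernel regime, Oymak and Soltanolkotabi \cite{OS} show that gradient descent finds an interpolant that is nearest up to a condition number. Lemma~\ref{lem:PL} adapts their path-length argument. Exact minimality can fail once features move \cite{Woodworth,Whittle}. The analysis of Whittle et al.\ \cite{Whittle} assumes that the Jacobian stays well conditioned during training. Vardi and Shamir \cite{VS} prove that a single ReLU neuron has no exact regularizer but minimizes the norm up to a factor two. Boursier, Pillaud-Vivien and Flammarion \cite{BPF} obtain norm minimization for ReLU networks with orthogonal inputs and small initialization. In matrix factorization, Razin and Cohen \cite{RC} exhibit flows along which all norms diverge. In our example the flow converges, and we determine the order of its suboptimality.

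The mean-field description of training goes back to \cite{CB,MMN}, among others. The global optimality theorems of Chizat and Bach \cite{CB}, and their recent extension by Petit, Poon and Peyr\'e \cite{PPP}, assume that the flow converges. Chen, Vanden-Eijnden and Bruna \cite{CVB} prove exponential convergence for two-layer networks with fixed output weights and linearly independent inputs. From them we take the idea of deriving a gradient inequality from a subpopulation of neurons. They use neurons in the active range of the activation, and we use saturated ones. The accompanying continuity argument is standard in the kernel regime \cite{Du}. Slow saturation of $\tanh$ on two inputs also appears in \cite{Width}, in a study of finite-width effects.

\subsection{Notations}

The parameter space is $\Theta:=\R\times\R^{d+1}$, with points $\theta=(w,u)$. We write $\cP_2(\Theta)$ for the probability measures on $\Theta$ with finite second moment. The data are $(x_k,y_k)\in\R^d\times\R$ for $1\le k\le M$. We set $\bar x_k:=(x_k,1)$, $z_k:=u\cdot\bar x_k$ and $X:=\max_k|\bar x_k|$. The Euclidean norm is $|\cdot|$, and $\|p\|^2:=\frac1M\sum_kp_k^2$ for $p\in\R^M$. Positive constants $c,C$ may change from line to line.

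\section{Problem Setup}\label{sec:2}

\subsection{Mean-field network and training dynamics}

For $\nu\in\cP_2(\Theta)$, the predictions and the loss are
\[
f_k(\nu):=\int w\,\sigma(z_k)\,\d\nu,\qquad
L(\nu):=\frac1M\sum_{k=1}^M\tilde L\big(f_k(\nu)-y_k\big).
\]
The following conditions, taken from \cite{AHPY}, are in force throughout.

\begin{assumption}\label{ass:basic}
The activation $\sigma$ is $C^1$, with $|\sigma|,|\sigma'|\le C_\sigma$. The function $\tilde L$ is convex and $C^1$, its derivative is $\beta$-Lipschitz, and $\min\tilde L=0$.
\end{assumption}

In particular $(\tilde L')^2\le2\beta\tilde L$. Define
\[
p_k(\nu):=-\tilde L'\big(f_k(\nu)-y_k\big),\qquad
\psi_\nu(\theta):=\frac wM\sum_kp_k(\nu)\sigma(z_k),\qquad
G(\nu)^2:=\int|\nabla\psi_\nu|^2\,\d\nu .
\]

\begin{definition}
A \emph{gradient flow} from $\mu$ is a continuous curve $\mu_t=\mathrm{Law}(\theta_t)$ in $\cP_2(\Theta)$ with $\mu_0=\mu$ and $\dot\theta_t=\nabla\psi_{\mu_t}(\theta_t)$ almost surely. With $p=p(\mu_t)$, this reads
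\begin{equation}\label{eq:ode}
\dot w=\frac1M\sum_kp_k\sigma(z_k),\qquad
\dot u=\frac wM\sum_kp_k\sigma'(z_k)\bar x_k .
\end{equation}
We call a solution of \eqref{eq:ode} a \emph{neuron}.
\end{definition}

The curves of maximal slope considered in \cite{AHPY} have this form, by the chain rule and the superposition principle \cite[Theorem 8.2.1]{AGS}. If $\sigma'$ is Lipschitz and $\mu$ is sub-Gaussian, the flow exists and is unique \cite[Theorem 1]{PPP}. Our statements apply to every gradient flow. Differentiating under the expectation gives
\begin{equation}\label{eq:energy}
-\frac{\d}{\d t}L(\mu_t)=\E|\dot\theta_t|^2=G(\mu_t)^2,\qquad
\cW_2(\mu_s,\mu_t)\le\int_s^tG(\mu_{t'})\,\d t'.
\end{equation}

\subsection{Approximation ratios}

We assume $L(\mu)>0$, since otherwise the flow is constant. Set
\[
\kappa_T:=\frac{\Phi_T(\mu_T)}{\inf\Phi_T},\qquad
\kappa:=\sup_{T>0}\kappa_T,\qquad
D:=\inf\{\cW_2(\mu,\nu):L(\nu)=0\}.
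\]
Then $\inf\Phi_T\le D^2/(2T)$, and therefore $\cW_2^2(\mu,\mu_T)\le\kappa_TD^2$. If the flow converges in $\cW_2$ to an interpolant $\mu_\infty$, it follows that
\begin{equation}\label{eq:kinf}
\kappa_\infty:=\frac{\cW_2^2(\mu,\mu_\infty)}{D^2}\le\kappa .
\end{equation}

\section{Early Stopping Estimates}\label{sec:3}

\subsection{Bounds for a general initialization}

Let $\Lambda:=\beta C_\sigma^2\big(1+X^2\int w^2\,\d\mu\big)$. This number does not depend on the labels.

\begin{proposition}\label{prop:basic}
For every $T>0$,
\[
\frac{L(\mu)}{1+\Lambda T}\le\inf\Phi_T\le\Phi_T(\mu_T)\le L(\mu).
\]
\end{proposition}

\begin{proof}
Let $(\theta,\theta')$ be an optimal coupling of $\mu$ and $\nu$. By Cauchy--Schwarz,
\[
|f_k(\nu)-f_k(\mu)|\le C_\sigma\E\big[|w'-w|+X|w||u'-u|\big]\le\sqrt{\Lambda/\beta}\;\cW_2(\mu,\nu).
\]
The function $\sqrt{\tilde L}$ is $\sqrt{\beta/2}$-Lipschitz. Hence
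\[
\sqrt{L(\mu)}\le\sqrt{L(\nu)}+\sqrt{\Lambda/2}\;\cW_2(\mu,\nu)\le\sqrt{(1+\Lambda T)\,\Phi_T(\nu)},
\]
which is the first inequality. The last one follows from $\cW_2^2(\mu,\mu_T)\le T(L(\mu)-L(\mu_T))$, a consequence of \eqref{eq:energy}.
\end{proof}

\begin{remark}\label{rem:untrained}
The additive error is thus at most $L(\mu)\min\{1,\Lambda T\}$. Under the growth condition $L\le A_0+A_1m_2$ of \cite{AHPY}, this implies \eqref{eq:source}. Since $\Phi_T(\mu)=L(\mu)$, the same bound holds with $\mu$ in place of $\mu_T$.
\end{remark}

With one more derivative, training gains two orders in $T$. The proof is in Appendix~\ref{apx}.

\begin{proposition}[Short times]\label{prop:short}
Suppose that $\sigma'$ is Lipschitz and $\int w^4\,\d\mu<\infty$. There is a constant $C$, independent of $T$, such that $\Phi_T(\mu_T)-\inf\Phi_T\le CT^3$ for all $T>0$.
\end{proposition}

\subsection{From a gradient inequality to a uniform bound}

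\begin{lemma}\label{lem:PL}
Suppose that $G(\mu_t)^2\ge2\lambda L(\mu_t)$ for some $\lambda>0$ and all $t\ge0$. Then the flow converges to an interpolant $\mu_\infty$, with
\begin{equation}\label{eq:exp}
L(\mu_t)\le e^{-2\lambda t}L(\mu),\qquad \cW_2^2(\mu_t,\mu_\infty)\le\frac2\lambda L(\mu_t).
\end{equation}
Moreover, for every $T>0$,
\begin{equation}\label{eq:ratio}
\Phi_T(\mu_T)\le\frac{L(\mu)}{\lambda T},\qquad \kappa_T\le1+\Lambda\min\{T,1/\lambda\}.
\end{equation}
\end{lemma}

\begin{proof}
The decay of $L$ follows from \eqref{eq:energy}. While $L>0$, we have $-\frac{\d}{\d t}\sqrt L=G^2/(2\sqrt L)\ge\sqrt{\lambda/2}\,G$. If $L$ reaches zero, the flow stops. Thus, for $s\le t$,
\[
\cW_2(\mu_s,\mu_t)\le\sqrt{2/\lambda}\,\big(\sqrt{L(\mu_s)}-\sqrt{L(\mu_t)}\big),
\]
which gives convergence and \eqref{eq:exp}. Put $x=\lambda T$ and $\eta=\sqrt{L(\mu_T)/L(\mu)}\le e^{-x}$. Since $\eta(1+x)\le1$,
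\[
\Phi_T(\mu_T)\le L(\mu)\Big(\eta^2+\frac{(1-\eta)^2}{x}\Big)\le\frac{L(\mu)}x .
\]
Proposition~\ref{prop:basic} now yields $\kappa_T\le(1+\Lambda T)\min\{1,1/x\}$, and \eqref{eq:ratio} follows.
\end{proof}

\section{Implicit Regularization at All Times}\label{sec:4}

\subsection{A uniform bound from saturated neurons}

\begin{assumption}\label{ass:sigmoid}
The inputs are pairwise distinct. The limits $\sigma_\pm:=\lim_{z\to\pm\infty}\sigma(z)$ exist, and $\delta_\sigma:=|\sigma_+-\sigma_-|>0$. There is $\alpha>0$ such that $(\tilde L')^2\ge2\alpha\tilde L$.
\end{assumption}

The last condition holds for every strongly convex loss. Number the inputs so that $e\cdot x_1<\dots<e\cdot x_M$ for some $e\in\R^d$. For $R>0$ and $0\le j\le M$, let
\[
\cC_j(R):=\big\{\theta:\ |w|<1,\quad z_k<-R-1\text{ for }k\le j,\quad z_k>R+1\text{ for }k>j\big\}.
\]
These sets are open. They are nonempty, because a threshold on $e\cdot x$ realizes each of the sign patterns. Define
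\[
\pi(R):=\min_{0\le j\le M}\mu(\cC_j(R)),\qquad \omega(R):=\sup_{|z|\ge R}|\sigma'(z)|.
\]

\begin{theorem}[Uniform regularization]\label{thm:uniform}
Under Assumption~\ref{ass:sigmoid}, there are constants $R_0\ge1$ and $c_0>0$, depending only on $\sigma,\alpha,M,X$, with the following property. Suppose that, for some $R\ge R_0$,
\begin{equation}\label{eq:criterion}
\pi(R)>0\qquad\text{and}\qquad(1+L(\mu))\,\omega(R)\le c_0\,\pi(R)^2 .
\end{equation}
Then every gradient flow from $\mu$ satisfies \eqref{eq:exp} and \eqref{eq:ratio} with $\lambda:=\alpha\delta_\sigma^2\pi(R)/(16M^2)$. In particular, it converges exponentially to a global minimizer, and $\kappa_\infty\le\kappa\le1+\Lambda/\lambda$.
\end{theorem}

\begin{proof}
Choose $R_0$ so that $|\sigma(z)-\sigma_\pm|\le\delta_\sigma/(4M)$ whenever $\pm z\ge R_0$. Put
\[
s(t):=\int_0^t\|p(\mu_{t'})\|\,\d t',\qquad s_*:=\frac{2\sqrt{2\alpha L(\mu)}}{\lambda},
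\]
and consider an interval $[0,t_1]$ on which $s\le s_*$.

\medskip\noindent\textbf{Step 1 (Saturated neurons stay saturated).}
A neuron started in $\cC_j(R)$ has $|w|\le1+C_\sigma s_*$. As long as all its preactivations satisfy $|z_k|\ge R$, \eqref{eq:ode} gives
\[
|z_k(t)-z_k(0)|\le X^2(1+C_\sigma s_*)\,s_*\,\omega(R)\le C(1+L(\mu))\,\pi(R)^{-2}\omega(R).
\]
Here $C$ depends only on $\sigma,\alpha,M,X$. For small $c_0$ the right-hand side is at most $1$. The neuron therefore keeps its sign pattern, with all $|z_k|>R$, on $[0,t_1]$.

\medskip\noindent\textbf{Step 2 (Gradient inequality).}
Fix $t\le t_1$, and choose $j$ with $|p_j|\ge\|p\|$. The limiting feature vectors of $\cC_{j-1}(R)$ and $\cC_j(R)$ have entries $\sigma_\pm$ and differ only in coordinate $j$. One of them, say $\phi$, therefore satisfies $|\frac1M\sum_kp_k\phi_k|\ge\delta_\sigma\|p\|/(2M)$. By Step~1 and the choice of $R_0$, every neuron started in the corresponding set has $|\dot w|\ge\delta_\sigma\|p\|/(4M)$. Hence
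\begin{equation}\label{eq:PLp}
G(\mu_t)^2\ge\E\dot w^2\ge\frac\lambda\alpha\|p\|^2\ge2\lambda L(\mu_t).
\end{equation}

\medskip\noindent\textbf{Step 3 (Continuation).}
By \eqref{eq:PLp} and $\|p\|^2\ge2\alpha L$, we have $-\frac{\d}{\d t}\sqrt L\ge\lambda\|p\|/\sqrt{2\alpha}$ while $L>0$. Thus $s(t_1)\le s_*/2$, and $s$ never reaches $s_*$. So \eqref{eq:PLp} holds at all times, and Lemma~\ref{lem:PL} applies.
\end{proof}

The theorem places no restriction on the motion of the remaining neurons. It also does not require a density, so it applies to finite networks through their empirical measures.

\begin{corollary}[Exact saturation]\label{cor:sat}
Let Assumption~\ref{ass:sigmoid} hold, let $\sigma'$ have compact support, and let $\mu\in\cP_2(\Theta)$ have full support. Then, for all labels, the flow converges exponentially to a global minimizer. The rate $\lambda$ and the bound on $\kappa$ do not depend on the labels.
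\end{corollary}

\begin{proof}
For large $R$ we have $\omega(R)=0<\pi(R)$.
\end{proof}

This covers any $C^1$ rounding of the corners of the clipped ReLU used in \cite{AHPY}.

\begin{corollary}[Optimal additive error]\label{cor:additive}
Under the hypotheses of Theorem~\ref{thm:uniform} and Proposition~\ref{prop:short}, there is a constant $C$, independent of $T$, such that
\[
\Phi_T(\mu_T)-\inf\Phi_T\le C\min\{T^3,T^{-1}\}\qquad\text{for all }T>0.
\]
Neither exponent can be improved under these hypotheses.
\end{corollary}

\begin{proof}
The bound combines Proposition~\ref{prop:short} and \eqref{eq:ratio}.

For small $T$, take $M=1$, $y_1=1$, $\tilde L(r)=r^2/2$, and a smooth odd $\sigma$ equal to $1$ on $[1,\infty)$. Fix $u$ with $z_1$ large. Let $\nu^w:=\frac12(\delta_{(w,u)}+\delta_{(-w,-u)})$ and $\mu=\nu^0$. Then $\mu_T=\nu^{1-e^{-T}}$ and $\Phi_T(\nu^w)=\frac12(1-w)^2+\frac{w^2}{2T}$. Comparing with $w=T/(1+T)$ shows that the error is at least
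\[
\frac{1+T}{2T}\Big(1-e^{-T}-\frac T{1+T}\Big)^2\sim\frac{T^3}8\qquad(T\to0).
\]

For large $T$, the error is at least $(\cW_2^2(\mu,\mu_T)-D^2)/(2T)$. This has order $T^{-1}$ whenever $\kappa_\infty>1$. That is the case in Theorem~\ref{thm:tanh}(ii) below with $\tau=(\log Y)^{3/4}$ and $Y$ large, and the proof of Theorem~\ref{thm:tanh}(i) verifies \eqref{eq:criterion} for this choice.
\end{proof}

\subsection{The sharp law for Gaussian initialization}

Let $\gamma_\tau:=\mathcal N(0,1)\otimes\mathcal N(0,\tau^2I_{d+1})$. Our main result is the following.

\begin{theorem}[Sharp law for $\tanh$]\label{thm:tanh}
Let $\sigma=\tanh$, $\tilde L(r)=r^2$ and $\mu=\gamma_\tau$. For $Y\ge2$, put
\[
H:=\Big(\frac{\log Y}{\tau}\Big)^2 .
\]
\begin{itemize}
\item[(i)] For any pairwise distinct inputs there is a constant $C$, depending only on the inputs, with the following property. If $\max_k|y_k|\le Y$ and $\tau^2\ge C\log Y$, then the flow converges exponentially to a global minimizer, and
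\[
\kappa_\infty\le\kappa\le Ce^{CH}.
\]
\item[(ii)] Let $d=1$, and let the data be $(x_1,y_1)=(1,Y)$ and $(x_2,y_2)=(3,0)$. There are absolute constants $c,C,Y_0$ such that, for all $Y\ge Y_0$ and all $\tau\ge1$, the flow converges exponentially to a global minimizer, and
\[
ce^{cH}\le\kappa\le Ce^{CH}.
\]
If in addition $\tau\le\log Y/\log\log Y$, then $ce^{cH}\le\kappa_\infty\le Ce^{CH}$.
\end{itemize}
\end{theorem}

Part (ii) is proved in Section~\ref{sec:5}.

\begin{proof}[Proof of (i)]
Let $K_j\subset\R^{d+1}$ be the open cone of vectors with the sign pattern of $\cC_j$. Pick $u_j\in K_j$ with $|u_j\cdot\bar x_k|\ge2$ for all $k$. For $R\ge1$, the set $\cC_j(R)$ contains $(-1,1)\times(Ru_j+K_j)$. The standard Gaussian density at $v+Ru_j/\tau$ is at least $c\exp(-|v|^2-R^2|u_j|^2/\tau^2)$. Integrating over $v\in K_j$ gives
\begin{equation}\label{eq:gauss}
\pi(R)\ge c_1e^{-C_1R^2/\tau^2}\qquad(R\ge1,\ \tau>0),
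\end{equation}
where $c_1,C_1$ depend only on the inputs.

Since $f(\mu)=0$, we have $L(\mu)\le Y^2$. Take $R=C_2\log Y$, with $C_2$ so large that $R\ge R_0$ and $4(1+Y^2)e^{-R}\le c_0c_1^2$ for all $Y\ge2$. If $\tau^2\ge2C_1R$, then $\pi(R)^2\ge c_1^2e^{-R}$. As $\omega(R)\le4e^{-2R}$, condition \eqref{eq:criterion} holds. The claim follows from Theorem~\ref{thm:uniform} and \eqref{eq:gauss}.
\end{proof}

\begin{remark}
For $\sigma=\operatorname{erf}$ we have $\omega(R)\le2e^{-R^2}$, and the same proof works with $R^2=C_2\log Y$ as soon as $\tau^2\ge4C_1$. Above this variance, which depends only on the inputs, the flow converges exponentially for all labels, and $\kappa\le CY^{C/\tau^2}$.
\end{remark}

\begin{remark}[Interpretation]
As $Y\to\infty$, the ratio $\kappa$ stays bounded for every fixed set of inputs if $\tau\gtrsim\log Y$. In the example it diverges if $1\le\tau=o(\log Y)$. Dividing both the labels and the network output by $Y$ only rescales time, and leaves $\kappa$ and $\kappa_\infty$ unchanged. So large $Y$ is equivalent to bounded labels with a small output scale, the opposite of the lazy regime of \cite{COB}. Part (i) does include strong feature learning: for $\tau=(\log Y)^{3/4}$, Lemma~\ref{lem:sweep} shows that all but a vanishing fraction of the neurons acquire the same activation pattern, up to sign.
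\end{remark}

\subsection{Selection under infinite training time}

For $\tau=1$, Theorem~\ref{thm:tanh}(ii) and the estimate $D\asymp Y$ in \eqref{eq:D} give
\[
e^{c\log^2Y}\le\cW_2(\mu,\mu_\infty)\le e^{C\log^2Y}
\]
for large $Y$. The limit is therefore not within any polynomial factor of the nearest interpolant, or of the interpolant with least second moment.

This is consistent with \cite[Theorem 4.8]{AHPY}. The pseudo-distance used there is
\[
d_G(\nu_0,\nu_1):=\inf\int_0^1G(\eta_s)\,|\eta'|(s)\,\d s,
\]
where the infimum is over curves $\eta\in AC^2$ from $\nu_0$ to $\nu_1$ and $|\eta'|$ is the metric speed. It does not separate minimizers, as we prove in Appendix~\ref{apx}.

\begin{proposition}\label{prop:dG}
If $L(\nu_0)=L(\nu_1)=0$, then $d_G(\nu_0,\nu_1)=0$. Consequently $d_G(\mu,\cdot)$ is constant on the set of interpolants.
\end{proposition}

\section{A Two-Point Example}\label{sec:5}

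In this section we prove Theorem~\ref{thm:tanh}(ii). The large label first drives almost every neuron into saturation, with the same sign at both inputs. These neurons then remain trapped, because $\bar x_1\cdot\bar x_2>|\bar x_1|^2$: the force from the first input saturates the second one even faster. The difference between the labels has to be fitted by the small remaining mass, whose output weights must become very large.

All constants in this section are absolute. We assume $\tau\ge1$ and take $Y$ sufficiently large.

\subsection{Preliminaries}

Write $\sigma_k=\sigma(z_k)$, $\sigma_k'=\sigma'(z_k)$ and $r=y-f(\mu_t)$, so that $L=|r|^2/2$. Since $\bar x_1=(1,1)$ and $\bar x_2=(3,1)$, system \eqref{eq:ode} becomes
\begin{equation}\label{eq:two}
\dot w=r_1\sigma_1+r_2\sigma_2,\qquad
\dot z_1=w(2r_1\sigma_1'+4r_2\sigma_2'),\qquad
\dot z_2=w(4r_1\sigma_1'+10r_2\sigma_2').
\end{equation}
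The variable $v:=z_2-2z_1$ satisfies $\dot v=2wr_2\sigma_2'$. Under $\mu$, the coordinates $w,z_1,v$ are independent centered Gaussians with variances $1,2\tau^2,2\tau^2$. The residual solves
\begin{equation}\label{eq:kernel}
\dot r=-Kr,\qquad K_{jk}:=\E\big[\sigma_j\sigma_k+w^2\sigma_j'\sigma_k'\,\bar x_j\cdot\bar x_k\big],
\end{equation}
and $K$ is continuous in time. Since the loss decreases,
\begin{equation}\label{eq:crude}
|r|\le Y,\qquad |w_t|\le|w_0|+2Yt .
\end{equation}
The map $\theta\mapsto-\theta$ sends neurons to neurons and preserves $w\sigma_k$. We will use the elementary bounds
\begin{equation}\label{eq:tanh}
e^{-2|z|}\le\sigma'(z)\le4e^{-2|z|},\qquad
1-|\sigma|\le\sigma'\le2(1-|\sigma|),\qquad
|\sigma''(z)|\le2\sigma'(z)\min\{1,|z|\}.
\end{equation}
The Dirac mass at $w=Y/\tanh2$, $u=(-1,3)$ interpolates the data, and every interpolant $\nu$ has $\int|w|\,\d\nu\ge Y$. Hence
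\begin{equation}\label{eq:D}
Y-1\le D\le C(Y+\tau).
\end{equation}
Finally, set
\[
n:=Y^{1/4},\qquad t_0:=n/Y,\qquad \ell:=\tfrac12\log n,\qquad \Sigma:=\exp\big((\log Y)^3\big).
\]

\subsection{Almost all neurons saturate}

\begin{lemma}\label{lem:sweep}
There is a compact set $\cG=-\cG\subset\Theta$ with $m:=\mu(\cG^c)\le Ce^{-cH}$ and a constant $c_*>0$ with the following property. Up to the symmetry $\theta\mapsto-\theta$, every neuron started in $\cG$ satisfies, at time $t_0$,
\begin{equation}\label{eq:swept}
c_*n\le w\le3n,\qquad z_1\ge\tfrac34\log n,\qquad |v|\le\ell+1 .
\end{equation}
\end{lemma}

\begin{proof}
We use the time $s=Yt\in[0,n]$ and write $z=z_1$. By \eqref{eq:crude}, $|f_k|\le3n$, so $|r_1/Y-1|$ and $|r_2/Y|$ are at most $3n^{-3}$. Therefore
\begin{equation}\label{eq:fast}
\frac{\d}{\d s}(w,z,v)=\big(\sigma(z),\,2w\sigma'(z),\,0\big)+\mathcal E,\qquad
|\mathcal E|+|\nabla\mathcal E|\le C(1+|w|)n^{-3},
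\end{equation}
where the gradient is in $(w,z,v)$. In these coordinates let $Q:=[-\ell,\ell]^3$. Then $\mu(Q^c)\le Ce^{-cH}$. A neuron started in $Q$ has $|w|\le3n$ and $|v|\le\ell+1$ on $[0,n]$. For such a neuron, put $P:=w\sigma(z)$ and $\chi:=\min\{1,w^2+z^2\}$. By \eqref{eq:fast},
\begin{equation}\label{eq:P}
\frac{\d P}{\d s}\ge\sigma(z)^2+2w^2\sigma'(z)^2-\frac Cn\ge c\chi-\frac Cn .
\end{equation}
Define $\cG:=\{\theta_0\in Q:P(n/2)\ge1\}$. This set is compact and symmetric.

\medskip\noindent\textbf{Step 1 (Neurons in $\cG$).}
If $P\ge1$, then $\chi=1$. So \eqref{eq:P} gives $P(s)\ge1+c(s-n/2)$ for $s\ge n/2$. On this interval $w$ and $z$ have a common constant sign, which we take to be positive. Then $w\ge c_*n$ on $[3n/4,n]$. There, whenever $z\le\frac34\log n$, we have $\sigma'(z)\ge n^{-3/2}$ and hence $\d z/\d s\ge cn^{-1/2}$. Thus $z$ reaches $\frac34\log n$ before time $n$ and cannot return below that level. This proves \eqref{eq:swept}.

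\medskip\noindent\textbf{Step 2 (The other neurons stay near a saddle).}
Let $\theta_0\in Q\setminus\cG$. Since $P(0)\ge-\ell$, integrating \eqref{eq:P} gives
\begin{equation}\label{eq:chi}
\int_0^{n/2}\chi\,\d s\le C\ell .
\end{equation}
The time spent in $\{|w|\ge1\}$ is thus at most $C\ell$. As $|\d w/\d s|\le2$, we get $|w|\le C\ell$ on $[0,n/2]$. The divergence of the field \eqref{eq:fast} is $2w\sigma''(z)+O(n^{-2})$, and $|w\sigma''(z)|\le C\ell\chi$ by \eqref{eq:tanh}. By Liouville's formula, the flow map up to any time $s\le n/2$ has Jacobian determinant at least $e^{-C\ell^2}$ at $\theta_0$.

Let $\cZ:=\{w^2+z^2\le\delta^2\}$, where the absolute constant $\delta\in(0,1)$ is fixed in Step~3. The function $s\mapsto\chi(s)$ is Lipschitz with an absolute constant. So an interval of length at least one that is not spent entirely in $\cZ$ contributes at least $c$ to \eqref{eq:chi}. The interval $[0,n/2]$ contains $\lfloor\sqrt n/2\rfloor$ blocks $[j\sqrt n,(j+1)\sqrt n]$. At least one of them is therefore spent entirely in $\cZ$.

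\medskip\noindent\textbf{Step 3 (Few neurons can do so).}
We use the standard cone estimate near a saddle. Let $Z_j$ be the set of states at time $j\sqrt n$ that have $|v|\le\ell+1$ and stay in $\cZ$ during block $j$. Put $\xi=z+\sqrt2w$ and $\zeta=z-\sqrt2w$. In the coordinates $(\xi,\zeta,v)$, the field \eqref{eq:fast} equals $(\sqrt2\xi,-\sqrt2\zeta,0)$ plus a remainder. For small $\delta$ and large $n$, this remainder is $\frac14$-Lipschitz on the convex set $\cZ$.

Let $\Delta$ be the difference of two solutions in $\cZ$, and let $\Gamma:=\Delta_\xi^2-\Delta_\zeta^2-\Delta_v^2$. Then
\[
\frac{\d\Gamma}{\d s}\ge2\sqrt2\,\Delta_\xi^2-\tfrac12|\Delta|^2=(2\sqrt2-1)\Delta_\xi^2+\tfrac12\Gamma\ge\Gamma .
\]
Since $\Gamma\le C$ in $\cZ$, two points of $Z_j$ that differ only in $\xi$ are at distance at most $Ce^{-\sqrt n/2}$. By Fubini's theorem, $Z_j$ has volume at most $C\ell e^{-\sqrt n/2}$. The density of $\mu$ is bounded uniformly in $\tau\ge1$. Step~2 and a change of variables now give
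\[
\mu(Q\setminus\cG)\le C\sqrt n\,\ell\,e^{C\ell^2-\sqrt n/2}\le e^{-(\log Y)^2}\le e^{-H}.\qedhere
\]
\end{proof}

\subsection{The saturated neurons remain trapped}

For $t\ge t_0$, write $\rho:=r_1$ and $q:=-r_2$, and define
\[
S(t):=\frac12\int_{t_0}^t(\rho+q),\qquad B(t):=\frac12\int_{t_0}^t(\rho-q).
\]
Then $\rho=\dot S+\dot B$ and $q=\dot S-\dot B$. When $\rho,q\ge0$, we have $|\dot B|\le\dot S$ and $|\dot w|\le2\dot S$. We first show that, under these signs, the hidden weights travel only a logarithmic distance.

\begin{lemma}\label{lem:length}
Let $I$ be a compact interval on which $\rho,q\ge0$ and $S$ increases by at most $\Sigma$. If a neuron satisfies $0\le w\le\bar w$ on $I$, then
\[
\int_Iw(\rho\sigma_1'+q\sigma_2')\,\d t+\int_I|\dot u|\,\d t\le C\log(2+\bar w\Sigma).
\]
\end{lemma}

\begin{proof}
Let $A_1:=5z_1-2z_2$ and $A_2:=2z_1-z_2$. By \eqref{eq:two},
\[
\dot A_1=2w\rho\sigma_1'\ge0,\qquad \dot A_2=2wq\sigma_2'\ge0,\qquad z_1=A_1-2A_2,\qquad z_2=2A_1-5A_2 .
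\]
It suffices to bound the increments of $A_1$ and $A_2$. Put $R:=\log(2+\bar w\Sigma)$ and $I_k:=\{t\in I:|z_k|<R\}$. By \eqref{eq:tanh}, $\int_{I\setminus I_k}\dot A_k\le16\bar w\Sigma e^{-2R}\le C$. On $I_1\cap I_2$ we have $|A_k|\le7R$, so monotonicity gives $\int_{I_1\cap I_2}\dot A_k\le14R$. Consequently
\[
\int_{I_1}\dot A_2+\int_{I_2}\dot A_1\le CR .
\]
Also $|\int_{I_k}\dot z_k|\le2R$, because this integral is the increment of $z_k$ truncated to $[-R,R]$. The expressions for $z_1,z_2$ in terms of $A_1,A_2$ then give $\int_{I_k}\dot A_k\le CR$.
\end{proof}

The contribution to $f_1+f_2$ of the neurons started outside $\cG$ is bounded by the continuous function
\[
F(t):=\E\big[|w|\,|\sigma_1+\sigma_2|\,;\ \theta_0\notin\cG\big].
\]

\begin{lemma}\label{lem:trap}
There is $m_0\in(0,1/50]$ with the following property. Suppose that $m\le m_0$ and
\begin{equation}\label{eq:boot}
F\le Y/10,\qquad S\le\Sigma\qquad\text{on }[t_0,t_1].
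\end{equation}
Then, on $[t_0,t_1]$, we have $\rho,q>0$ and $0\le B\le Y$, and
\begin{equation}\label{eq:diff}
f_1-f_2\le2\,\E\big[|w|\,;\ \theta_0\notin\cG\big].
\end{equation}
\end{lemma}

\begin{proof}
By symmetry it is enough to follow the neurons from $\cG$ that satisfy \eqref{eq:swept}. Their initial values form a compact set. For each of them let $J(t):=\int_{t_0}^twq\sigma_2'$. At time $t_0$ they have $z_2=2z_1+v\ge\log n-1$. Hence, for small $m_0$,
\[
\rho(t_0)\ge Y-3n>0,\qquad q(t_0)=f_2\ge\tfrac12(1-m)c_*n-1-2nm>0 .
\]
Let $[t_0,t_2]\subset[t_0,t_1]$ be the largest interval on which, for all these neurons,
\begin{equation}\label{eq:inner}
\rho,q\ge0,\qquad w\ge c_*n/2,\qquad J\le1 .
\end{equation}
We show that all these inequalities are strict on $[t_0,t_2]$. Continuity and compactness then give $t_2=t_1$.

\medskip\noindent\textbf{Step 1 (Signs of the residuals).}
We have $v=v(t_0)-2J$ and $\frac{\d}{\d t}(z_1+4J)=2w\rho\sigma_1'\ge0$. Thus
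\begin{equation}\label{eq:order}
v\ge-\ell-3,\qquad z_1\ge\tfrac34\log n-4,\qquad z_2-z_1=z_1+v>0 .
\end{equation}
It follows that $K_{12}\ge\frac12(1-m)-m>0$. By \eqref{eq:kernel}, $\dot\rho\ge-K_{11}\rho$ and $\dot q\ge-K_{22}q$. So $\rho,q>0$.

\medskip\noindent\textbf{Step 2 (Output weights).}
By \eqref{eq:two}, $\dot w-2\dot B=-\rho(1-\sigma_1)+q(1-\sigma_2)$. Using \eqref{eq:tanh} and Lemma~\ref{lem:length} with $\bar w=3n+2\Sigma$, we obtain
\begin{equation}\label{eq:wB}
|w-w(t_0)-2B|\le\frac2{c_*n}\int_{t_0}^tw(\rho\sigma_1'+q\sigma_2')\le\frac{C(\log Y)^3}n\le1 .
\end{equation}
Now $2\dot B=Y-f_1-f_2$. By \eqref{eq:wB} and \eqref{eq:boot},
\[
|2\dot B-Y+\vartheta B|\le F+2(3n+1)\le Y/5,\qquad
\vartheta:=2\,\E\big[|\sigma_1+\sigma_2|\,;\ \theta_0\in\cG\big]\ge2 .
\]
Hence $\dot B>0$ when $B=0$, and $\dot B<0$ when $B=Y$. Therefore $0\le B\le Y$. By \eqref{eq:wB}, we get $w\ge c_*n-1>c_*n/2$ and $c(n+B)\le w\le C(n+B)$.

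\medskip\noindent\textbf{Step 3 (The force from the second input is negligible).}
Let $U(t):=\int_{t_0}^twq$. Since $\int_{t_0}^t(n+B)(\rho-q)=2nB+B^2\ge0$, Step~2 gives $U\le C\int_{t_0}^tw\rho$. By \eqref{eq:tanh}, $\frac{\d}{\d t}e^{2(z_1+4J)}\ge4w\rho$. Hence $e^{2z_1}\ge c(n^{3/2}+U)$, and \eqref{eq:order} yields
\[
\sigma_2'\le4e^{-4z_1-2v}\le\frac{Cn}{(n^{3/2}+U)^2}.
\]
Integrating against $\d U$ gives $J\le Cn^{-1/2}<1$.

\medskip
Thus $t_2=t_1$. By \eqref{eq:order}, every neuron from $\cG$ has $w(\sigma_1-\sigma_2)\le0$, which proves \eqref{eq:diff}.
\end{proof}

\subsection{Neurons with large output weights}

To follow the flow for all time, we must keep $F$ small even when the weights outside $\cG$ become very large. Define
\[
\eps:=(1-\sigma_1)+(1+\sigma_2)>0 .
\]
This measures the distance of the features $(\sigma_1,\sigma_2)$ from $(1,-1)$. In particular $|\sigma_1+\sigma_2|\le\eps$.

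\begin{lemma}\label{lem:heavy}
Suppose that $\rho,q\ge0$, $0\le B\le Y$ and $S\le\Sigma$ on $[t_0,t_1]$. Consider any neuron, and put $w_*:=|w_0|+Y(\log Y)^4$. Suppose that $|w|$ first reaches $2w_*$ at a time $t_*\in[t_0,t_1]$, with $w(t_*)>0$. Then
\[
w\ge w_*\quad\text{and}\quad Yw\eps\le1\qquad\text{on }[t_*,t_1].
\]
Consequently, every neuron satisfies $|w|\,|\sigma_1+\sigma_2|\le4w_*$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (An absorbing region).}
Put $g_\pm:=\sigma_1'\bar x_1\pm\sigma_2'\bar x_2$. Then $\dot u=w(\dot Sg_-+\dot Bg_+)$ and $\nabla_u\eps=-g_-$. In the region $\{\eps\le1\}$ we have $z_1>0>z_2$. There $\dot w\ge0$ and $\eps\le\sigma_1'+\sigma_2'\le2\eps$. Since $\bar x_1,\bar x_2$ are linearly independent, also $|g_-|\ge c\eps$. By \eqref{eq:tanh}, the function $N:=g_-\cdot g_+/\eps^2$ satisfies $|N|+|\nabla_uN|\le C_3$ in this region. We have
\[
\frac{\d}{\d t}\frac1\eps=w\dot S\,\frac{|g_-|^2}{\eps^2}+w\dot BN .
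\]
The last term has no sign, so we remove it with a corrector. For a constant $C_*\ge\max\{4,2C_3\}$, let
\[
V:=\frac1\eps-wBN-C_*Yw .
\]
Using $|\dot w|\le2\dot S$ and $|\dot u|\le Cw\eps\dot S$, we find, for $w\ge0$ and $\eps\le1$,
\[
\dot V\ge\dot S\big(cw-CY-CYw^2\eps-2C_*Y\big).
\]
Fix $C_*$ large, and then take $Y$ large. Then $\dot V\ge0$ whenever $w\ge w_*$ and $Yw\eps\le4/C_*$. In that set $\eps<1$, and $|wBN|\le C_*Yw/2$ gives the implications
\[
Yw\eps\le\frac1{2C_*}\quad\Longrightarrow\quad V\ge0\quad\Longrightarrow\quad Yw\eps\le\frac2{C_*}.
\]
By continuity, a neuron that once satisfies $w\ge w_*$ and $Yw\eps\le1/(2C_*)$ keeps $w\ge w_*$ and $Yw\eps\le2/C_*\le1$ up to time $t_1$.

\medskip\noindent\textbf{Step 2 (Growth forces entry).}
By \eqref{eq:crude}, $|w(t_0)|<w_*$. So there is an interval $I\subset[t_0,t_*]$ on which $w$ goes from $w_*$ to $2w_*$ and stays between these values. Let $\eta:=1/(4C_*Yw_*)$. By Step~1, it suffices to show that $\eps<\eta$ somewhere in $I$.

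Suppose instead that $\eps\ge\eta$ on $I$. Let $\varphi_k:=\min\{1,\sigma_k'/\eta\}$. By \eqref{eq:tanh}, $\varphi_k$ is a $2$-Lipschitz function of $z_k$. We claim that
\[
\sigma_1-\sigma_2\le2(\varphi_1+\varphi_2)\qquad\text{on }I.
\]
If $z_1>0>z_2$, then $\sigma_1'+\sigma_2'\ge\eps\ge\eta$, so $\varphi_1+\varphi_2\ge1$. If $z_2\ge0$, then $\sigma_1-\sigma_2\le1-\sigma_2\le\varphi_2$. If $z_1\le0$, then $\sigma_1-\sigma_2\le1+\sigma_1\le\varphi_1$. This proves the claim. Since $\dot S=\rho-\dot B=q+\dot B$, it follows that
\[
\dot w=\dot S(\sigma_1-\sigma_2)+\dot B(\sigma_1+\sigma_2)
\le2\rho\varphi_1+2q\varphi_2+\dot B\,(\sigma_1+\sigma_2-2\varphi_1+2\varphi_2).
\]
The factor multiplying $\dot B$ is a bounded Lipschitz function of $u$, with absolute constants. We integrate over $I$, treating this term by parts. With $R:=\log(2+2w_*\Sigma)$, Lemma~\ref{lem:length} gives
\[
w_*\le\frac{CR}{\eta w_*}+CY(1+R)\le CY\big((\log Y)^3+\log w_*\big).
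\]
For large $Y$, this contradicts $w_*\ge Y(\log Y)^4$.

\medskip
The last assertion is immediate while $|w|\le2w_*$. After $t_*$ it follows from $|\sigma_1+\sigma_2|\le\eps$, using the symmetry if $w(t_*)<0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tanh}(ii)}

Write the bound of Lemma~\ref{lem:sweep} as $m\le\bar m:=C_4e^{-c_4H}$, where $c_4\le1\le C_4$.

\medskip\noindent\textbf{Step 1 (Lower bound on $\kappa$).}
If $\bar m>m_0$, then $H\le C$, and the bound follows from $\kappa\ge1$. Otherwise $H\ge1$, so $\tau\le\log Y$ and $D\le CY$ by \eqref{eq:D}. Let $T:=1/(50\bar m)\ge1$. For $t\in[t_0,T]$, \eqref{eq:crude} gives
\[
\E\big[|w|\,;\ \theta_0\notin\cG\big]\le1+2YT\bar m\le Y/20,\qquad S\le YT\le Ye^{H}\le\Sigma .
\]
So \eqref{eq:boot} holds on $[t_0,T]$. By \eqref{eq:diff}, $r_1-r_2\ge9Y/10$ at time $T$. Hence $L(\mu_T)\ge\frac14(r_1-r_2)^2\ge Y^2/5$. Since $\inf\Phi_T\le D^2/(2T)$, we conclude that $\kappa_T\ge cT\ge ce^{cH}$.

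\medskip
If $\tau>\log Y/\log\log Y$, then part (i) gives convergence and the upper bound, and the proof is complete. From now on let $\tau\le\log Y/\log\log Y$. Then $H\ge(\log\log Y)^2$, so $m\le(\log Y)^{-5}\le m_0$.

\medskip\noindent\textbf{Step 2 (Condition \eqref{eq:boot} holds for all time).}
Both inequalities in \eqref{eq:boot} are strict at $t_0$. Suppose that they hold on $[t_0,t_1]$. Lemmas~\ref{lem:trap} and~\ref{lem:heavy} then give
\[
F\le4+4mY(\log Y)^4\le Y/20 .
\]
To bound $S$, consider the set
\[
\cR:=\{\theta:\ |w|<1,\ z_1>2\log Y+1,\ z_2<-2\log Y-1\}.
\]
By \eqref{eq:gauss} and the symmetry of $\mu$, we have $\mu(\cR)\ge ce^{-CH}$. Follow a neuron from $\cR$ for as long as $|z_1|,|z_2|\ge2\log Y$, so that $\sigma_k'\le4Y^{-4}$. On $[0,t_0]$, its hidden weight moves by at most $Cn^2Y^{-4}$. After $t_0$, it satisfies $\dot w\ge\dot S$ and $|\dot u|\le CY^{-4}|w|\dot w$. The further displacement before $w$ reaches $2w_*$ is thus at most $Cw_*^2Y^{-4}$. Both bounds tend to zero as $Y\to\infty$.

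The neuron therefore keeps $z_1\ge2\log Y$ and $z_2\le-2\log Y$ until $w$ reaches $2w_*$, or until $t_1$. In the first case Lemma~\ref{lem:heavy} applies from then on. In both cases $\eps\le1/2$ on all of $[t_0,t_1]$. Hence
\begin{equation}\label{eq:reservoir}
\dot w\ge\dot S\ge|r|/2\qquad\text{for every neuron started in }\cR .
\end{equation}
It follows that $-\frac{\d}{\d t}|r|=G^2/|r|\ge\mu(\cR)\dot S/2$, and so
\[
S\le\frac{2Y}{\mu(\cR)}\le CYe^{CH}\le\Sigma/2 .
\]
Both inequalities in \eqref{eq:boot} have improved by a factor of two. By continuity, they hold on $[t_0,\infty)$.

\medskip\noindent\textbf{Step 3 (Convergence and upper bound).}
On $[0,t_0]$ we have $r_1\ge Y-3n$ and $|r_2|\le3n$. So the neurons from $\cR$ satisfy $\dot w\ge Y/2\ge|r|/2$ there as well. Together with \eqref{eq:reservoir}, this gives $G^2\ge\mu(\cR)L/2$ at all times. Lemma~\ref{lem:PL} applies with $\lambda=\mu(\cR)/4$. It yields exponential convergence and, by \eqref{eq:kinf}, $\kappa_\infty\le\kappa\le Ce^{CH}$.

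\medskip\noindent\textbf{Step 4 (Lower bound on $\kappa_\infty$).}
By \eqref{eq:diff} and Cauchy--Schwarz, $f_1-f_2\le2\sqrt m\,(\E w_t^2)^{1/2}$ for all $t\ge t_0$. As $t\to\infty$, the left-hand side tends to $Y$. Hence $\int w^2\,\d\mu_\infty\ge Y^2/(4m)$, and
\[
\cW_2(\mu,\mu_\infty)\ge\frac Y{2\sqrt m}-1 .
\]
Since $D\le CY$, we obtain $\kappa_\infty\ge c/m\ge ce^{cH}$. \qed

\section{Conclusion, Limitations and Future Work}

For sigmoidal mean-field networks, early stopping solves the Wasserstein-regularized problem at all times, up to a factor controlled by the mass of neurons that start deep in saturation. The two-point example shows that this mass is the right quantity. When it is small, training can stall for a long time and then converge to an interpolant with very large weights.

For general inputs and $\tanh$, our upper bound requires $\tau^2\ge C\log Y$. Below this variance we prove convergence only in the example. We do not settle whether the flow converges for all finite data sets from every Gaussian initialization. The constants in Theorem~\ref{thm:tanh}(i) depend on the number and geometry of the inputs and can be large. We have not optimized them or the threshold $Y_0$.

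It would be useful to determine the dependence of $\kappa$ on the sample size for random inputs. Another question is whether several successive plateaus can make $\kappa$ larger than $e^{CH}$ when $\tau^2\ll\log Y$.

\appendix
\section{Postponed proofs}\label{apx}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
By Proposition~\ref{prop:basic}, we may assume $T\le1$. Constants in this proof do not depend on $T$. Put $A:=1+|w_0|$. On $[0,1]$, the vector $p(\mu_t)$ is bounded, so $|w_t|+|\dot\theta_t|\le CA$. Then $|\frac{\d}{\d t}f_k(\mu_t)|\le C\,\E A^2$, and $t\mapsto p(\mu_t)$ is Lipschitz. By \eqref{eq:ode}, $|\dot\theta_t-\dot\theta_T|\le CA^2T$ for $t\le T$. With $\psi:=\psi_{\mu_T}$, it follows that
\[
\xi:=\frac{\theta_T-\theta_0}T-\nabla\psi(\theta_T)\qquad\text{satisfies}\qquad|\xi|\le CA^2T .
\]
Write $\psi(\theta)=wg(u)$, where $g$ and $\nabla g$ are bounded and Lipschitz. For $h=(h_w,h_u)$, the first-order Taylor remainder of $\psi$ at $\theta_T=(w,u)$ is
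\[
h_w\big(g(u+h_u)-g(u)\big)+w\big(g(u+h_u)-g(u)-\nabla g(u)\cdot h_u\big).
\]
Its modulus is at most $CA\min\{|h|,|h|^2\}\le CA|h|^{3/2}$.

Given $\nu\in\cP_2(\Theta)$, couple $\theta'\sim\nu$ optimally with $\theta_0$, and set $h:=\theta'-\theta_T$. Convexity of $\tilde L$ gives $L(\nu)-L(\mu_T)\ge-\E[\psi(\theta')-\psi(\theta_T)]$. Also $\cW_2^2(\mu,\mu_T)\le\E|\theta_T-\theta_0|^2$. Therefore
\[
\Phi_T(\nu)-\Phi_T(\mu_T)\ge\E\Big[\xi\cdot h+\frac{|h|^2}{2T}-CA|h|^{3/2}\Big].
\]
By Young's inequality,
\[
|\xi\cdot h|\le\frac{|h|^2}{4T}+T|\xi|^2,\qquad CA|h|^{3/2}\le\frac{|h|^2}{4T}+C'T^3A^4 .
\]
Hence $\Phi_T(\mu_T)-\Phi_T(\nu)\le CT^3\,\E A^4$ for every $\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dG}]
Let $(\nu_s)_{s\in[0,1]}$ be a constant-speed geodesic from $\nu_0$ to $\nu_1$. We move the mass in $N$ equal portions. For $0\le j<N$, set
\[
\eta^j_s:=\frac jN\nu_1+\frac1N\nu_s+\frac{N-1-j}N\nu_0,\qquad s\in[0,1].
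\]
These curves concatenate to a path from $\nu_0$ to $\nu_1$, and each has metric speed at most $N^{-1/2}\cW_2(\nu_0,\nu_1)$. The measure $\eta^j_0$ is a mixture of interpolants. By convexity of $\tilde L$, it has zero loss, so $p(\eta_0^j)=0$. Moreover $f(\eta^j_s)-f(\eta^j_0)=\frac1N(f(\nu_s)-f(\nu_0))$, which gives $\|p(\eta^j_s)\|\le C/N$. The second moments of the $\eta_s^j$ are uniformly bounded, so $G(\eta^j_s)\le C/N$. Summing over $j$,
\[
d_G(\nu_0,\nu_1)\le N\cdot\frac CN\cdot N^{-1/2}\cW_2(\nu_0,\nu_1)\longrightarrow0\qquad(N\to\infty).
\]
The second assertion follows from the triangle inequality for $d_G$.
\end{proof}

\end{document}
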